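# One Learned Count-Sketch for Many Hessians: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned sketch is a single sparse matrix fitted to a training set of inputs. For second order methods, the sketch has one nonzero entry per column and is trained to be a subspace embedding of the training matrices. We ask how many rows it needs in order to embed all of them. For $N$ matrices with $d$ columns and distortion $\epsilon$, known constructions need a number of rows linear in $N$. We show that the worst-case answer is
$$\Theta\big(d\sqrt N/\epsilon+d/\epsilon^2\big)$$
whenever $\epsilon\ge (Nd)^{-0.49}$, and we determine it up to a logarithmic factor for all smaller $\epsilon$. The upper bound is algorithmic, uses only the values $\pm1$, and assumes nothing about leverage scores. The lower bound allows arbitrary real values. Our sketch also embeds unseen matrices, at a cost that grows with their distance from the training set and never exceeds that of a random Count-Sketch by more than a constant factor. As a consequence, we obtain the optimal size of a shared sketch for the iterative Hessian sketch and for preconditioning.

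## 1 Introduction

An iteration of a second order method solves a system or a quadratic program involving a Hessian. Often the Hessian is $A^\top A$ for a matrix $A\in\mathbb R^{n\times d}$ with $n\gg d$. The iterative Hessian sketch [PW16] replaces $A$ by a shorter matrix $SA$, and the regression solver of [BPSW21] uses $SA$ to build a preconditioner. Both converge quickly when $S$ is a subspace embedding for the column space of $A$.

Count-Sketch is a particularly cheap choice of $S$. It has one nonzero per column, so $SA$ is computed in one pass over the nonzeros of $A$ and has no more nonzeros than $A$. Its drawback is its size. For distortion $\epsilon$ and failure probability $\delta$, $O(d^2/(\epsilon^2\delta))$ rows suffice [CW17, MM13, NN13], and no oblivious sketch with one nonzero per column does better [LL22].

**Learned Sketching.** Indyk, Vakilian and Yuan [IVY19] proposed fitting the values of a Count-Sketch to training data. Li, Lin and Woodruff [LLW21] brought this idea to Hessians and made the subspace embedding property itself the training objective. They give a private bucket to each row predicted to have a large leverage score, and they tune the values by gradient descent. Methods for learning the positions were developed further in [LLLVW23], and generalization bounds for learned low-rank approximation were proved in [BIW22].

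This objective raises a question that comes before optimization or generalization: *how many rows does one Count-Sketch need in order to embed $N$ given matrices?* The available constructions all pay linearly in $N$.

- A random Count-Sketch with a union bound uses $O(Nd^2/\epsilon^2)$ rows.
- Isolating the heavy rows of every training matrix can take $Nd$ rows or more. Later work lets all rows of leverage score below $\epsilon/\mathrm{polylog}(d/(\epsilon\delta))$ use a single nonzero [CDD24], but this does not help when different matrices have different heavy rows.
- Spectral sparsification [BSS12], applied to the sum of the column spaces, selects $O(Nd/\epsilon^2)$ reweighted rows. Any row selection needs $Nd$ rows when the matrices have disjoint supports.

With $O(\log(Nd)/\epsilon)$ nonzeros per column, $O((d+\log N)/\epsilon^2)$ rows suffice, by the recent proof of the Nelson–Nguyen conjecture [Hei26] and a union bound. A polynomial dependence on $N$ is therefore a consequence of the sparsity constraint.

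**Our Contributions.** We show that the answer is $\Theta(d\sqrt N/\epsilon+d/\epsilon^2)$ for $\epsilon\ge(Nd)^{-0.49}$ (Theorem 3.1). Compared with $O(Nd/\epsilon^2)$, the term involving $N$ improves quadratically in both $N$ and $1/\epsilon$. In particular, up to $1/\epsilon^2$ arbitrary matrices can share a sketch with $O(d/\epsilon^2)$ rows in this range.

Our algorithm starts from the identity and repeatedly merges two rows with a random sign, avoiding pairs that are dangerous for some training matrix. The lower bounds hold for all positions and all real values. Thus, once positions and signs are well chosen, real values save at most a constant factor in the worst case.

The same sketch works on unseen matrices. If the column space of a test matrix is at squared chordal distance $\rho\in[0,d]$ from that of a training matrix, then $O(d\rho/\epsilon^2)$ further rows suffice (Theorem 3.4). This interpolates between the training guarantee and the oblivious guarantee. The additional term is optimal when $\rho\ge1$ and $N\ge\rho/\epsilon^2$ (Theorem 3.7).

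For coordinate subspaces, the question is one of coloring a union of $N$ cliques of size $d$. The bound $\Theta(d\sqrt N)$ is classical there (see, e.g., [HT90]), as is the use of colorings to compress sparse derivative matrices [CM83]. For general subspaces, every collision causes some error and these errors accumulate.

We control them with the barrier of [BSS12], in the regularized form of [ALO15] that was applied to discrepancy in [PV23, LWZ25]. Random steps against a barrier appear in [SV13, LS15]. The new ingredient is that a step merges two rows instead of selecting one. There are quadratically many merges to choose from, and the cost of a merge is a product of costs of its two rows. This is the source of the square root.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{colsp}(A)$ for the column space. Throughout, $\epsilon\in(0,1/3]$, and
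$$h=\max\{1,\lfloor d/2\rfloor\}\ge d/3,\qquad w=\lfloor 1/(9\epsilon^2)\rfloor\ge 1/(18\epsilon^2).$$
All implied constants are absolute.

**Count-Sketch-type Sketch.** As in [LLW21], such a matrix $S\in\mathbb R^{m\times n}$ is given by positions $p\in[m]^n$ and values $v\in\mathbb R^n$. Its $i$-th column is $v_ie_{p_i}$. We call $p_i$ the bucket of coordinate $i$. Values may be zero, so row selection is a special case.

**Subspace Embeddings.** We call $S$ an $\epsilon$-embedding of a subspace $E$ if $\big|\|Sx\|^2-\|x\|^2\big|\le\epsilon\|x\|^2$ for all $x\in E$. With $M=S^\top S-I$, this is equivalent to
$$|x^\top My|\le\epsilon\|x\|\|y\|\qquad\text{for all }x,y\in E.$$
Let $m^*(N,d,\epsilon)$ be the least $m$ such that, for every $n$, any $N$ subspaces of $\mathbb R^n$ of dimension at most $d$ have a common $\epsilon$-embedding of Count-Sketch type with $m$ rows. Clearly $m^*\ge d$.

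**Iterative Hessian Sketch.** To minimize $\|Ax-b\|$ over a nonempty closed convex set $\mathcal C$, the iterative Hessian sketch (IHS) with a fixed sketch $S$ computes
$$x_{t+1}=\arg\min_{x\in\mathcal C}\Big\{\tfrac12\|SA(x-x_t)\|^2-\langle A^\top(b-Ax_t),x-x_t\rangle\Big\}.\tag{1}$$

**Standard Facts.** The lower bounds use three published results.

- **(F1)** [DS01] If $G$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, then each of the events $\sigma_{\max}(G)>\sqrt a+\sqrt b+t$ and $\sigma_{\min}(G)<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.
- **(F2)** [LM00, Lemma 1] If $g_i$ are independent standard Gaussians and $\mu_i\in[0,1]$ have sum $\mu$, then $\Pr\{\sum_i\mu_ig_i^2\le\mu/2\}\le e^{-\mu/16}$.
- **(F3)** [War68, GJ95] Any $q\ge n$ real polynomials of degree at most $\Delta$ in $n$ variables attain at most $(8e\Delta q/n)^n$ sign patterns in $\{-1,0,1\}^q$.

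## 3 Learned Embeddings of Many Subspaces

Our main result is the following. It is deduced in Appendix F from the upper and lower bounds of this section.

**Theorem 3.1.** *If $\epsilon\ge(Nd)^{-0.49}$, then*
$$m^*(N,d,\epsilon)=\Theta\big(d\sqrt N/\epsilon+d/\epsilon^2\big).$$
*For every $\epsilon$, $m^*(N,d,\epsilon)$ is within a factor $O(\log(2Nd))$ of $\min\{d\sqrt N/\epsilon+d/\epsilon^2,\;Nd^2\}$.*

### 3.1 Optimizing the Positions

Let $U_1,\dots,U_N$ be orthonormal bases of the training subspaces, and let $\delta\in(0,1/2]$. Put $K=\lceil\epsilon^2N\rceil$. Split $[N]$ into $\Gamma=\lceil N/K\rceil\le2/\epsilon^2$ nonempty groups of size at most $K$, and set
$$\alpha=\frac{\epsilon^2}{32Kd},\qquad\beta=\frac4\epsilon\ln\frac\Gamma\delta .$$

For a sketch $S$, let $X_k=U_k^\top S^\top SU_k-I$ be its error on the $k$-th subspace. The potential of a group $g$ is
$$\phi_g(S)=\min_{z>\max_{k\in g}\|X_k\|}\Big\{z+\alpha\sum_{k\in g}\sum_{s=\pm1}\operatorname{tr}(zI-sX_k)^{-1}\Big\}.$$
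The function being minimized is strictly convex and tends to infinity at both ends of its interval. Write $G_{k,s}=(zI-sX_k)^{-1}\succ0$ at the minimizer. Since the derivative vanishes there,
$$\alpha\sum_{k\in g}\sum_{s=\pm1}\operatorname{tr}G_{k,s}^2=1.\tag{2}$$

For an ordered pair $(i,j)$ of distinct rows of $S$, let $a_k$ and $b_k$ be rows $i$ and $j$ of $SU_k$, written as column vectors. With sums over $k\in g$ and $s=\pm1$, define
$$
\begin{aligned}
P_g&=\sum(a_k^\top G_{k,s}a_k)(b_k^\top G_{k,s}b_k),\\
L_g&=2\alpha\sum s\,a_k^\top G_{k,s}^2b_k,\\
Q_g&=4\alpha\sum\big[(a_k^\top G_{k,s}^2a_k)(b_k^\top G_{k,s}b_k)+(a_k^\top G_{k,s}a_k)(b_k^\top G_{k,s}^2b_k)\big].
\end{aligned}
$$
We call the pair *admissible* if every group satisfies
$$P_g\le\tfrac1{16},\qquad\beta|L_g|\le\tfrac12,\qquad\beta Q_g\le\tfrac12.$$
The first condition keeps the merge inside the barrier. The other two bound its first and second order effects on the potential.

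> **Algorithm 1: Learn-by-Merging**
>
> **Input:** $U_1,\dots,U_N$, parameters $\epsilon,\delta$, target size $m$.
>
> 1. Set $S\leftarrow I_n$.
> 2. While $S$ has $t>m$ rows:
>    - Let $\mathcal P$ be the set of admissible pairs. If $|\mathcal P|<t(t-1)/2$, let $\mathcal P$ be the set of all ordered pairs of distinct rows.
>    - Draw $(i,j)$ uniformly from $\mathcal P$, and draw an independent uniform sign $\sigma$.
>    - Replace the rows $S_i$ and $S_j$ by the single row $S_i+\sigma S_j$.
> 3. Return $S$.

The rows always have disjoint supports, so every column keeps exactly one nonzero entry, equal to $\pm1$. We work in exact arithmetic. The algorithm performs $\mathrm{poly}(n,N,d)$ standard matrix operations and one-dimensional convex minimizations. The proof of its guarantee is in Appendix A.

**Theorem 3.2.** *There is an absolute constant $C_0$ such that, if*
$$m\ge C_0\Big(\frac{d\sqrt N}{\epsilon}+\frac{d+\log(1/(\epsilon\delta))}{\epsilon^2}\Big),$$
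*then with probability at least $1-\delta$ Algorithm 1 returns an $\epsilon$-embedding of all $N$ training subspaces. A deterministic greedy variant always returns one.*

### 3.2 Unseen Matrices

Each step of Algorithm 1 draws from at least half of all pairs. This leaves enough randomness to retain the variance bound of a random Count-Sketch. Both results of this subsection are proved in Appendix B.

**Lemma 3.3.** *For any training set, any $m\ge12$ and any fixed matrices $B,C$ with $n$ rows, the output of Algorithm 1 satisfies*
$$\mathbb E\|B^\top(S^\top S-I)C\|_F^2\le\frac{16}m\|B\|_F^2\|C\|_F^2.$$

For a subspace with orthonormal basis $V$ and dimension at most $d$, define its distance from the training set by
$$\rho(V)=\min_k\|(I-U_kU_k^\top)V\|_F^2\in[0,d].$$
For subspaces of equal dimension, this is the sum of the squared sines of the principal angles to the nearest training subspace.

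**Theorem 3.4.** *Under the hypothesis of Theorem 3.2, for every fixed $V$, the output is a $2\epsilon$-embedding of $\mathrm{colsp}(V)$ with probability at least*
$$1-\delta-\frac{64\,d\,\rho(V)}{\epsilon^2m}.$$

For example, suppose that the input distribution consists of $N_0$ clusters, with pairwise distances at most $\rho$ inside each cluster. If the clusters have probabilities $\pi_c$, then a fresh input lies in a cluster missed by $N$ independent samples with probability $\sum_c\pi_c(1-\pi_c)^N\le N_0/N$. Hence $O(N_0)$ samples and
$$O\Big(\frac{d\sqrt{N_0}}\epsilon+\frac{d(1+\rho)+\log(1/\epsilon)}{\epsilon^2}\Big)$$
rows give test success probability $0.9$, regardless of $n$ and of the leverage scores.

### 3.3 The Limits of Optimizing the Values

Our first lower bound gives the term $d\sqrt N/\epsilon$. It is an explicit training set on which no two coordinates can share a bucket, whatever their values. The proof is in Appendix C.

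**Theorem 3.5.** *If integers $r\ge0$ and $u\ge1$ satisfy $2(r+1)wu^2\le N$ and $(hu)^r\ge w$, then $m^*(N,d,\epsilon)\ge hwu$.*

The second gives the term $d/\epsilon^2$. Bounds of this order are known for row selection [BSS12, ST18], but they do not cover sketches that add rows together. We use random test vectors and a net of sketches, an approach used for linear Johnson–Lindenstrauss maps in [LN16]. Here the values of the sketch need not be bounded, and we handle this with (F3). The proof is in Appendix D.

**Theorem 3.6.** $m^*(N,d,\epsilon)=\Omega\big(\min\{d/\epsilon^2,\ Nd^2/\log(2Nd)\}\big)$.

The third shows that the cost of unseen matrices in Theorem 3.4 is necessary. The proof is in Appendix E.

**Theorem 3.7.** *Let $1\le\rho\le d/2$ be an integer and let $N\ge\rho/\epsilon^2$. There are $N$ training subspaces and a distribution on subspaces at distance at most $\rho$ from them, all of dimension at most $d$, with the following property. Every Count-Sketch-type $\epsilon$-embedding of the training set with at most $\rho wh/100=\Theta(d\rho/\epsilon^2)$ rows fails to be an $\epsilon$-embedding of the test subspace with probability at least $1/3$.*

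## 4 Hessian Sketch

Let $A$ have full column rank. We say that $S$ has *rate* $\omega$ on $A$ if $SA$ has full column rank and, for all $\mathcal C$, $b$ and $x_t$, the update (1) satisfies
$$\|A(x_{t+1}-x^*)\|\le\omega\|A(x_t-x^*)\|,$$
where $x^*$ is the constrained least-squares solution.

**Corollary 4.1.** *Let $(Nd)^{-0.49}\le\omega\le1/4$. In the worst case, $\Theta(d\sqrt N/\omega+d/\omega^2)$ rows are necessary and sufficient for one Count-Sketch-type matrix to have rate $\omega$ on each of $N$ given matrices with $d$ columns.*

*Proof.* For sufficiency we recall the argument of [PW16]. Let $y=A(x_t-x^*)$ and $y'=A(x_{t+1}-x^*)$. Adding the first order optimality conditions of $x_{t+1}$ and $x^*$ gives $\|Sy'\|^2\le y^\top My'$. An $\epsilon$-embedding therefore has rate $\epsilon/(1-\epsilon)$. Apply Theorem 3.2 with $\epsilon=\omega/2$ and $\delta=1/2$. The logarithmic term is absorbed because $\log(1/\omega)/\omega=O(d\sqrt N)$.

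For necessity, take $\mathcal C=\mathbb R^d$, and let $H=U^\top S^\top SU$ for an orthonormal basis $U$ of $\mathrm{colsp}(A)$. Then $U^\top y'=(I-H^{-1})U^\top y$. Rate $\omega$ forces the eigenvalues of $H$ into $[1/(1+\omega),1/(1-\omega)]$, so $S$ is a $(4\omega/3)$-embedding. Now apply Theorem 3.1, extending the hard subspaces to dimension exactly $d$ with new coordinates if needed. ∎

## 5 Hessian Regression

The solver of [BPSW21] for $\min_z\|A^\top Az-y\|$ uses the triangular factor $R$ of a QR decomposition of $SA$. It requires the singular values of $AR^{-1}$ to lie in $[3/4,5/4]$.

**Corollary 5.1.** *For any $N$ matrices of full column rank $d$, one Count-Sketch-type matrix with $O(d\sqrt N)$ rows meets this requirement for all of them. For $d\ge2$, $\Omega(d\sqrt N)$ rows are needed in the worst case merely to preserve all the ranks.*

*Proof.* Theorem 3.2 with $\epsilon=1/3$ places the singular values in $[\sqrt{3/4},\sqrt{3/2}]$. For the lower bound, take $\lfloor\sqrt N\rfloor$ disjoint sets of $h$ coordinates. For each two of these sets, possibly equal, take a $d$-dimensional coordinate subspace containing both. If two of the $h\lfloor\sqrt N\rfloor$ coordinates share a bucket, then one of these subspaces contains a nonzero vector of $\ker S$. ∎

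## 6 Conclusion

The worst-case size of a learned Count-Sketch grows as the square root of the number of Hessians it must embed. This size is attainable without giving up the variance guarantee of a random Count-Sketch on other inputs. Our results are theoretical, and we have not optimized the constants or the training time. A logarithmic gap remains for $\epsilon<(Nd)^{-0.49}$. We also leave open the tradeoff for sketches with between $2$ and $\log(Nd)/\epsilon$ nonzeros per column.

## Appendix A. Proof of Theorem 3.2

Let $\lambda=\sqrt{d/\alpha}=d\sqrt{32K}/\epsilon$. Since $K\le\epsilon^2N+1$, we have $\lambda\le6d(\sqrt N+1/\epsilon)$. For a suitable $C_0$, the hypothesis therefore implies
$$m\ge512(\lambda+\beta)/\epsilon.\tag{3}$$
The definition of the potential gives
$$\phi_g(S)\ge\max_{k\in g}\|X_k\|,\qquad\phi_g(I_n)\le2\sqrt{2Kd\alpha}=\epsilon/2.\tag{4}$$

We first bound the effect of one merge.

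**Lemma A.1.** *Let $S'$ result from merging a pair with sign $\sigma$. If $P_g\le1/16$, then $\phi_g(S')\le\phi_g(S)+\sigma L_g+Q_g$.*

*Proof.* Let $z$ be the minimizer for $S$. Fix $k\in g$ and $s$, and drop the subscripts. The merge adds $\Delta=s\sigma(ab^\top+ba^\top)$ to $sX$. The matrix $Y=G^{1/2}\Delta G^{1/2}$ satisfies
$$\|Y\|\le2\sqrt{(a^\top Ga)(b^\top Gb)}\le2\sqrt{P_g}\le1/2.$$
Hence $zI-sX-\Delta=G^{-1/2}(I-Y)G^{-1/2}\succ0$. This holds for all $k\in g$ and both values of $s$, so $z$ is feasible for $S'$.

Since $(I-Y)^{-1}\preceq I+Y+2Y^2$,
$$\operatorname{tr}(zI-sX-\Delta)^{-1}\le\operatorname{tr}G+\operatorname{tr}(G^2\Delta)+2\|G\Delta G^{1/2}\|_F^2.$$
Here $\operatorname{tr}(G^2\Delta)=2s\sigma\,a^\top G^2b$, and
$$\|G\Delta G^{1/2}\|_F^2\le2(a^\top G^2a)(b^\top Gb)+2(a^\top Ga)(b^\top G^2b).$$
Multiply by $\alpha$, sum over $k$ and $s$, and add $z$. ∎

Next we show that most merges are admissible.

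**Lemma A.2.** *Suppose that $S$ has $t>m$ rows and $\|X_k\|\le1$ for all $k$. For every group, summing over ordered pairs of distinct rows gives*
$$\sum P_g\le4\lambda^2,\qquad\sum L_g^2\le16,\qquad\sum Q_g\le32\lambda.$$
*Moreover, at least half of the pairs are admissible.*

*Proof.* For $Z\succeq0$, the sum of $a^\top Za$ over the rows $a$ of $SU_k$ equals $\operatorname{tr}(Z(I+X_k))\le2\operatorname{tr}Z$. By Cauchy–Schwarz and (2),
$$\sum_{k,s}(\operatorname{tr}G_{k,s})^2\le d\sum_{k,s}\operatorname{tr}G_{k,s}^2=\lambda^2.$$
In particular, each $\operatorname{tr}G_{k,s}$ is at most $\lambda$. All terms of $P_g$ and $Q_g$ are nonnegative, so we may include the pairs $i=j$ and obtain
$$\sum P_g\le4\sum_{k,s}(\operatorname{tr}G_{k,s})^2\le4\lambda^2,\qquad\sum Q_g\le32\alpha\sum_{k,s}\operatorname{tr}G_{k,s}^2\operatorname{tr}G_{k,s}\le32\lambda.$$

The number $L_g$ is the $(i,j)$ entry of $2\alpha\sum_{k,s}s\,(SU_k)G_{k,s}^2(SU_k)^\top$. The Frobenius norm of a positive semidefinite matrix is at most its trace. So this matrix has Frobenius norm at most $4\alpha\sum_{k,s}\operatorname{tr}G_{k,s}^2=4$, which gives $\sum L_g^2\le16$.

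By Markov's inequality, each group excludes at most $64\lambda^2+64\beta^2+64\beta\lambda$ pairs. By (3), the total number of inadmissible pairs is at most
$$64\Gamma(\lambda+\beta)^2\le128(\lambda+\beta)^2/\epsilon^2\le m^2/2\le t(t-1)/2.\qquad∎$$

*Proof of Theorem 3.2.* Suppose that $S$ has $t>m$ rows and that $\phi_g(S)\le\epsilon$ for all $g$. By (4) and Lemma A.2, the algorithm draws a uniformly random admissible pair. For any such pair,
$$\mathbb E_\sigma e^{\beta(\sigma L_g+Q_g)}\le e^{\beta^2L_g^2/2+\beta Q_g}\le1+\beta^2L_g^2+2\beta Q_g,$$
using $e^x\le1+2x$ on $[0,1]$. Average over the at least $t(t-1)/2$ admissible pairs. The two lemmas give
$$\mathbb E\big[e^{\beta\phi_g(S')}\mid S\big]\le e^{\beta\phi_g(S)}\Big(1+\frac{128\beta(\lambda+\beta)}{t(t-1)}\Big).\tag{5}$$

Let $\tilde S$ be the first sketch at which some potential exceeds $\epsilon$, or the final sketch if there is none. Iterate (5) for the process stopped at $\tilde S$. Since $\sum_{t>m}1/(t(t-1))=1/m$, inequalities (3) and (4) yield
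$$\mathbb E e^{\beta\phi_g(\tilde S)}\le\exp\Big(\frac{\beta\epsilon}2+\frac{128\beta(\lambda+\beta)}m\Big)\le e^{3\beta\epsilon/4}.$$
Thus $\Pr\{\phi_g(\tilde S)>\epsilon\}\le e^{-\beta\epsilon/4}=\delta/\Gamma$. With probability at least $1-\delta$, no potential ever exceeds $\epsilon$, and (4) gives the embedding property.

The deterministic variant chooses the pair and sign that minimize $\Psi=\sum_ge^{\beta\phi_g}$. By (5) and induction,
$$\Psi\le\Gamma e^{3\beta\epsilon/4}=\delta e^{\beta\epsilon}$$
at every step. So all potentials stay below $\epsilon$. ∎

## Appendix B. Proofs of Lemma 3.3 and Theorem 3.4

*Proof of Lemma 3.3.* Summing over pairs of columns, it suffices to treat unit vectors $x,y$. When $S$ has $t$ rows, put $\xi=Sx$ and $\zeta=Sy$. A merge changes $\langle Sx,Sy\rangle$ by $\sigma(\xi_i\zeta_j+\xi_j\zeta_i)$. This change has conditional mean zero. Every pair has probability at most $2/(t(t-1))$, so its conditional second moment is at most
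$$\frac{8\|\xi\|^2\|\zeta\|^2}{t(t-1)}.$$

Taking $y=x$ shows that one step multiplies $\mathbb E\|Sx\|^4$ by at most $1+8/(t(t-1))$. Hence $\mathbb E\|Sx\|^4\le e^{8/m}\le2$ at all times. By Cauchy–Schwarz, $\mathbb E\|\xi\|^2\|\zeta\|^2\le2$ for general $x,y$. Martingale increments are orthogonal, so
$$\mathbb E\big(\langle Sx,Sy\rangle-\langle x,y\rangle\big)^2\le\sum_{t>m}\frac{16}{t(t-1)}=\frac{16}m.\qquad∎$$

*Proof of Theorem 3.4.* Let $k$ attain the minimum in $\rho(V)$. Write $V=U_kW+F$ with $W=U_k^\top V$, so that $\|W\|\le1$ and $\|F\|_F^2=\rho(V)$. Then
$$V^\top MV=W^\top X_kW+\big[(U_kW)^\top MF+F^\top MV\big].$$
The first term has norm at most $\epsilon$ with probability at least $1-\delta$. Both $U_kW$ and $V$ have squared Frobenius norm at most $d$. By Lemma 3.3, the bracket has expected squared Frobenius norm at most $64d\rho(V)/m$. Markov's inequality completes the proof. ∎

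## Appendix C. Proof of Theorem 3.5

A *test* is a pair $(B,C)$ of $n\times h$ matrices. A sketch *passes* it if
$$|x^\top My|\le\epsilon\|x\|\|y\|\qquad\text{for all }x\in\mathrm{colsp}(B),\ y\in\mathrm{colsp}(C).$$
If $d\ge2$, one training subspace enforces a test, namely the span of all $2h$ columns. If $d=1$, two training subspaces suffice. Normalize the two columns to unit vectors $x,y$, take the lines spanned by $x+y$ and $x-y$, and polarize.

Let $\ell=hu$ and $n=\ell w$. Identify $[n]$ with $\mathbb Z_\ell\times\{0,\dots,w-1\}$. Since $\ell^r\ge w$, we can assign distinct strings $(y_1,\dots,y_r)\in\mathbb Z_\ell^r$ to the elements $y\in\{0,\dots,w-1\}$. Put $y_0=0$.

For each $a\in\{0,\dots,r\}$, partition the points $(x,y)$ according to $x+y_a\bmod\ell$. Each partition has $\ell$ blocks of size $w$. Any two distinct points are separated by some partition: partition $0$ determines $x$, and the others then determine $y$.

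Split the $n$ standard basis vectors into $wu$ batches of size $h$. Split the $(r+1)\ell$ indicator vectors of blocks into $(r+1)u$ batches of size $h$. Make a test from every pair of batches, one of each kind. This uses at most $2(r+1)wu^2\le N$ subspaces.

Suppose that $S$ passes all the tests. For every coordinate $i$ and block $T$,
$$\big|v_i(S\mathbf 1_T)_{p_i}-\mathbf 1[i\in T]\big|=|e_i^\top M\mathbf 1_T|\le\epsilon\sqrt w\le1/3.$$
Assume that $i\ne j$ share a bucket $b$. Choose distinct blocks $T\ni i$ and $T'\ni j$ of one partition. The matrix
$$\begin{pmatrix}v_i\\v_j\end{pmatrix}\begin{pmatrix}(S\mathbf 1_T)_b&(S\mathbf 1_{T'})_b\end{pmatrix}$$
is entrywise within $1/3$ of the identity, so its determinant is at least $4/9-1/9>0$. But it has rank at most one. Hence all positions are distinct, and $S$ has at least $n=hwu$ rows. ∎

## Appendix D. Proof of Theorem 3.6

Set
$$n=\Big\lfloor10^{-7}\min\Big\{\frac d{\epsilon^2},\frac{Nd^2}{\ln(2Nd)}\Big\}\Big\rfloor.$$
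Since $m^*\ge d$, we may assume that $n/d$ exceeds a large absolute constant. In particular $Nd\ge2$. Let
$$J=\lceil25600\,n\ln n/h^2\rceil,\qquad D=Jh.$$
We have $\ln n\le2\ln(2Nd)$ and $d\le3h$, so $J\le\lceil N/3\rceil$. Thus $N$ subspaces can enforce $J$ tests, in the sense of Appendix C. Also $J\le n^2$ and $D\ge\sqrt n$.

We construct tests $(B_k,C_k)$, $k\le J$, that no Count-Sketch-type matrix with $m=\lfloor n/2\rfloor$ rows passes simultaneously.

**Choosing the $B_k$.** Fix $n\times h$ matrices $B_1,\dots,B_J$ such that

1. $\|B_k\|\le3\sqrt n$ for every $k$;
2. $\sum_k\|B_k^\top z\|^2\ge D/4$ for every unit vector $z$ with at most two nonzero entries.

Such matrices exist. Indeed, take them independent and Gaussian, and apply (F1) to each $B_k$ and to each pair of rows of $[B_1\cdots B_J]$. The failure probability is at most $Je^{-n/2}+n^2e^{-D/32}<1$.

For a sketch $S$ with $m$ rows, define
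$$F_k=MB_k/\sqrt n,\qquad Z_k=F_k(I+F_k^\top F_k)^{-1}F_k^\top.$$
Then $0\preceq Z_k\preceq I$ and $Z_k\preceq F_kF_k^\top$. We claim that every such sketch satisfies
$$\sum_k\operatorname{tr}Z_k\ge D/160.\tag{6}$$

Pair up the coordinates within each bucket. This gives at least $(n-m)/2\ge n/4$ disjoint pairs, and each pair supports a unit vector in $\ker S$. Let $W$ have these orthonormal vectors as columns. Since $MW=-W$,
$$F_k^\top F_k\succeq F_k^\top WW^\top F_k=\tfrac1nB_k^\top WW^\top B_k=:T_k.$$
Property 1 gives $\|T_k\|\le9$, and property 2 gives $\sum_k\operatorname{tr}T_k\ge D/16$. The trace of $Z_k$ is the sum of $\theta/(1+\theta)$ over the eigenvalues $\theta$ of $F_k^\top F_k$. By monotonicity of eigenvalues, $\operatorname{tr}Z_k\ge\operatorname{tr}T_k/10$. This proves (6).

**A net of sketches.** There are at most $n^n$ position vectors. Fix one. The entries of $F_k$ are polynomials of degree at most two in $v\in\mathbb R^n$. By Cramer's rule, each entry of $Z_k$ is a ratio of polynomials of degree at most $4h$, with positive denominator $\det(I+F_k^\top F_k)$.

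Every entry of $Z_k$ lies in $[-1,1]$. Compare each entry with each multiple of $n^{-3}$ in this interval. The outcomes are determined by the signs of $Jn^2(2n^3+1)\le3n^7$ polynomials of degree at most $4n$. By (F3), the sketches fall into at most
$$n^n(96e\,n^7)^n\le n^{9n}$$
classes according to their positions and these signs.

Choose a representative of each class. Within a class, corresponding entries of $Z_k$ differ by at most $n^{-3}$. So the matrices differ by at most $n^{-2}$ in operator norm.

**Choosing the $C_k$.** Let $C_1,\dots,C_J$ be independent $n\times h$ standard Gaussian matrices. For a fixed representative, $\sum_k\operatorname{tr}(C_k^\top Z_kC_k)$ is a weighted sum of squares of independent Gaussians. Its weights lie in $[0,1]$ and, by (6), sum to at least $hD/160$. By (F2), it exceeds $hD/320$ except with probability
$$e^{-hD/2560}\le n^{-10n}.$$
Also $\sum_k\|C_k\|_F^2\le2nD$ with probability at least $1/2$.

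We can therefore fix the $C_k$ so that the latter bound holds and the former holds for every representative. For every sketch $S$ with $m$ rows, it follows that
$$\sum_k\operatorname{tr}(C_k^\top Z_kC_k)\ge\frac{hD}{320}-\frac{2D}n\ge\frac{hD}{640}.$$

If $S$ passes all the tests, then $\|B_k^\top MC_k\|_F\le\epsilon\|B_k\|\|C_k\|_F$ for all $k$. Hence
$$\sum_k\operatorname{tr}(C_k^\top Z_kC_k)\le\frac1n\sum_k\|B_k^\top MC_k\|_F^2\le18\epsilon^2nD.$$
The two bounds imply $n\ge h/(11520\epsilon^2)$, contrary to the choice of $n$. Thus $m^*>\lfloor n/2\rfloor$. ∎

## Appendix E. Proof of Theorem 3.7

Take the coordinate subspaces of $N$ disjoint sets of $d$ coordinates as the training set. Fix a subset $T_k$ of size $h$ in the $k$-th set, and let $\Omega=\bigcup_kT_k$.

To draw a test subspace, choose $k$ uniformly. Independently choose $y_1,\dots,y_\rho$, each supported on a uniformly random $w$-subset of $\Omega$ and having independent random signs on its support. The test subspace is spanned by these vectors and $\{e_i:i\in T_k\}$. Its dimension is at most $h+\rho\le d$, and its distance from the training set is at most $\rho$.

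Let $S$ be an $\epsilon$-embedding of the training set with $m\le\rho wh/100$ rows. Then $v_i^2\ge2/3$ for all $i$, and the coordinates of each $T_k$ occupy distinct buckets.

Call a bucket *crowded* if it contains at least $\theta=|\Omega|/(8m)$ points of $\Omega$. Since $N\ge\rho w$, we have $\theta\ge2$. At most $|\Omega|/8$ points lie in uncrowded buckets. So for at least $3/4$ of the indices $k$, at least half of $T_k$ lies in crowded buckets.

For such a $k$, at least $(h/2)(\theta/2)$ points of $\Omega\setminus T_k$ share a bucket with a point of $T_k$. They form a fraction at least $h/(32m)$ of $\Omega$. The supports of $y_1,\dots,y_\rho$ miss all of them with probability at most
$$e^{-\rho wh/(32m)}<0.1.$$

Condition on $k$ and on supports for which some $y_a$ contains such a point $j$, sharing a bucket with $i\in T_k$. The sign of coordinate $j$ enters $e_i^\top My_a$ with coefficient $v_iv_j$. Thus $|e_i^\top My_a|\ge2/3$ with probability at least $1/2$. An $\epsilon$-embedding would give $|e_i^\top My_a|\le\epsilon\sqrt w\le1/3$. The failure probability is therefore at least $\frac34\cdot0.9\cdot\frac12>\frac13$. ∎

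## Appendix F. Proof of Theorem 3.1

**The range $\epsilon\ge(Nd)^{-0.49}$.** Here $\log(1/\epsilon)/\epsilon=O(d\sqrt N)$. Theorem 3.2 with $\delta=1/2$ therefore gives the upper bound.

For the lower bound we may assume that $Nd$ is large, since otherwise $1/\epsilon$ is also bounded and the claim is trivial. We have $d/\epsilon^2\le d(Nd)^{0.98}$, so Theorem 3.6 gives $m^*=\Omega(d/\epsilon^2)$. If $N<202w$, then $d\sqrt N/\epsilon=O(d/\epsilon^2)$ and we are done.

Otherwise take $r=100$ and $u=\lfloor\sqrt{N/(202w)}\rfloor=\Theta(\epsilon\sqrt N)$. Then
$$hu=\Omega(\epsilon d\sqrt N)=\Omega((Nd)^{0.01}).$$
For large $Nd$ it follows that $(hu)^{100}\ge(Nd)^{0.98}\ge w$. Theorem 3.5 now gives $m^*\ge hwu=\Omega(d\sqrt N/\epsilon)$.

**General $\epsilon$.** Let $\Lambda=\ln(2Nd)$, and let $u_{k,i}$ be row $i$ of $U_k$. The tuple $(I,\dots,I)$ is the sum over $i$ of the tuples $(u_{k,i}u_{k,i}^\top)_{k\le N}$. These lie in a space of dimension at most $Nd(d+1)/2$. By Carathéodory's theorem for cones, that many reweighted rows embed all the subspaces exactly. Hence $m^*\le Nd^2$. If $\epsilon\le(Nd)^{-1/2}$, this bound and Theorem 3.6 prove the claim.

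If $\epsilon>(Nd)^{-1/2}$, then $\log(1/\epsilon)=O(\Lambda)$. The upper bound follows from Theorem 3.2 and $m^*\le Nd^2$. For the lower bound, let $r=\lceil\log_2w\rceil=O(\Lambda)$. There are two cases.

- If $N\ge8(r+1)w$, then $u=\lfloor\sqrt{N/(2(r+1)w)}\rfloor\ge2$. Theorem 3.5 applies and gives $m^*=\Omega(d\sqrt N/(\epsilon\sqrt\Lambda))$.
- If $N<8(r+1)w$, then $d\sqrt N/\epsilon=O(\sqrt\Lambda\,d/\epsilon^2)$.

In both cases, combining with Theorem 3.6 gives
$$m^*=\Omega\big(\Lambda^{-1}\min\{d\sqrt N/\epsilon+d/\epsilon^2,\ Nd^2\}\big).\qquad∎$$
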